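# A Complexity Dichotomy for Temporal Causality under ω-Regular Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal cause explains an effect on an observed computation by comparing that computation with similar ones. The known general synthesis algorithm is exponential in the size of the system, and for the standard subset similarity this cannot be avoided. We determine which notions of similarity do avoid it. Fix an ω-regular similarity relation on input sequences, and consider finite systems, lasso-shaped computations, and effects whose complement is given by a Büchi automaton. If the relation has no infinite antichain and its product-shaped antichains have bounded dimension, then causes can be checked, and synthesized as deterministic parity automata, in polynomial time. This covers every total relation. Otherwise, Büchi automata for causes need $2^{\Omega(\sqrt n)}$ states on some instances of size $n$, and cause checking is coNP-hard. It is decidable which case applies.

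**Index Terms.** Automata, counterfactual reasoning, dichotomy, infinite words, preorders

## I. Introduction

Temporal causality [10], [12] explains the behavior of a reactive system by a temporal property of its inputs. Suppose that a controller produces the computation
$$\{\mathit{load}\}\{\}\{\mathit{load}\}\{\mathit{alarm}\}^\omega .$$
To explain the alarm, one asks how far the inputs can move away from the observed ones before the alarm can be avoided. The cause consists of the input sequences that have not moved that far. It therefore depends on a *similarity relation*, which the user chooses.

Finkbeiner et al. [12] synthesize causes for every ω-regular similarity relation, at a cost exponential in the system $\mathcal T$. Carelli, Finkbeiner, and Siber [9] show that this cost is inherent for the *subset* relation, which compares sets of changed inputs by inclusion. They prove lower bounds of $\Omega(2^{|\mathcal T|})$ states for safety effects and $2^{\Omega(|\mathcal T|\log|\mathcal T|)}$ for persistence effects. Their closure theorems apply to a wide family of relations, but their complexity bounds concern only this one. This leaves open whether the blow-up belongs to causal inference itself or to the choice of similarity. We answer this question for every ω-regular similarity relation on inputs.

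### A. Tame Similarity Relations

The blow-up is governed by *incomparability*. We call a relation *tame* if it has no infinite antichain and if antichains of the form
$$\{x_1,y_1\}\{x_2,y_2\}\cdots\{x_d,y_d\}\,\gamma \qquad (x_i\ne y_i,\ |x_i|=|y_i|)$$
exist only for bounded $d$. Every total relation is tame, and totality is an axiom of Lewis's original semantics of counterfactuals [17]. Natural relations with arbitrarily large antichains can be tame as well. We characterize tameness of ω-regular relations by three forbidden patterns, which makes it decidable.

### B. Complexity under a Fixed Relation

Table I summarizes the dichotomy. For a fixed tame relation, synthesis takes polynomial time and yields a *deterministic* automaton, although the system and the automaton for the negated effect are nondeterministic. We do not assume that closest counterfactual computations exist. We show instead that polynomially many descending sequences $(uv^iwz^\omega)_{i\in\mathbb N}$, each with a short description, can take their place.

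If the effect itself is given as a Büchi automaton $E$, one complementation gives the bound $2^{O(|E|\log|E|)}$ times a polynomial in the system and the computation. Compared with the subset relation [9], tame relations thus save one exponential in both the system and the effect.

**Table I.** Bounds for a fixed ω-regular similarity relation. Here $\pi$ is the observed lasso, $\overline E$ is a Büchi automaton for the negated effect, $N=|\mathcal T|\cdot|\pi|\cdot|\overline E|$, and $n=|\mathcal T|+|\pi|$. Constants and degrees depend on the relation.

| Relation | States of the cause automaton | Cause checking |
|---|---|---|
| Total (Cor. 1) | $O(N^9)$, deterministic | in P |
| Tame (Thm. 1) | $N^{O(1)}$, deterministic | in P |
| Not tame (Thm. 1) | $2^{\Omega(\sqrt n)}$ in the worst case, even nondeterministic | coNP-hard |

### C. Outline

Sections II and III provide the background. Section IV states the dichotomy and characterizes tameness. Section V proves the lower and upper bounds, with one counting lemma deferred to the appendix. Section VI discusses related work, and Section VII concludes.

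## II. Preliminaries

### A. Words and Orders

Alphabets are finite. We write $x[p,q)$ for the factor of $x$ at positions $p,\dots,q-1$. A *lasso* is a word $xz^\omega$, and its size is $|xz|$. Every nonempty ω-regular language contains a lasso. A relation between words of equal length is regular or ω-regular if it is so as a language over the product alphabet.

A *preorder* $\preceq$ is a reflexive and transitive relation. If $\sigma\preceq\rho$, we say that $\sigma$ is *below* $\rho$. An *antichain* is a set of pairwise incomparable elements. The *upward closure* of $L$ is ${\uparrow}L=\{\rho\mid\exists\sigma\in L:\sigma\preceq\rho\}$.

### B. Automata and Systems

NFW, NBW, and DPW stand for nondeterministic finite, nondeterministic Büchi, and deterministic parity word automata. We write $|A|$ for the number of states. NBWs, DPWs, and monadic second-order logic (MSO) define the same languages, effectively [20].

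A *system* $\mathcal T=(S,s_0,I\cup O,\delta,l)$ has a finite state set $S$, inputs $I$, outputs $O$, transitions $\delta:S\times2^I\to2^S$, and labels $l:S\to2^O$. Its *traces* are the words $(a_i\cup l(s_{i+1}))_{i\ge0}$ with $a_i\subseteq I$ and $s_{i+1}\in\delta(s_i,a_i)$. The input part of a trace $\sigma$ is $\sigma|_I$.

### C. Types

Let $\preceq$ be an ω-regular preorder on $\Sigma^\omega$. It is recognized by a computable morphism $h$ onto a finite ω-semigroup [20]. Thus each pair of finite words of equal length has a *type* $h(x,y)$ in a finite monoid $M$, and each pair of infinite words has a type in a finite set $M_\omega$. Types respect finite and infinite concatenation, and $h(\sigma,\rho)$ determines whether $\sigma\preceq\rho$.

By refining $h$, we assume that $h(x,y)$ also determines $h(y,x)$ and whether $x=y$. We abbreviate $h(x,x)$ to $h(x)$. We fix $\iota\ge1$ such that $m^\iota$ is idempotent for all $m\in M$. All hidden constants depend only on $\preceq$.

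## III. Temporal Causality

As in [12], similarity is measured on inputs. We allow ties.

**Definition 1 (Similarity).** A *similarity relation* $\le$ assigns to every $\pi\in(2^I)^\omega$ a preorder $\le_\pi$ on $(2^I)^\omega$ such that $\pi\le_\pi\rho$ for all $\rho$. It is *ω-regular* if $\{(\pi,\sigma,\rho)\mid\sigma\le_\pi\rho\}$ is, and *total* if every $\le_\pi$ is total. Traces are compared by their input parts.

Causes were originally defined by satisfaction, counterfactual, and minimality conditions. By [12] (see also [9, Lemma 1]), the following set is the unique cause when it is nonempty, and no cause exists otherwise. We use it as the definition.

**Definition 2 (Cause).** The *cause* of an effect $E\subseteq(2^{I\cup O})^\omega$ on a trace $\pi$ of $\mathcal T$ is
$$C=\{\rho\in(2^I)^\omega\mid\forall\sigma\in\mathit{traces}(\mathcal T):\ \sigma\le_\pi\rho\rightarrow\sigma\in E\}.$$

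The relation $\le$, and with it $I$, is fixed. An *instance* consists of $\mathcal T$, a lasso trace $\pi$, and an NBW $\overline E$ for the complement of the effect. We put $N=|\mathcal T|\cdot|\pi|\cdot|\overline E|$. *Cause synthesis* asks for an automaton for $C$. *Cause checking* asks whether an additionally given DPW recognizes $C$.

**Example 1.** The following conditions for $\sigma\le_\pi\rho$ define ω-regular similarity relations.

1. *Subset:* every change that $\sigma$ makes to $\pi$ is also made by $\rho$.
2. *Late divergence:* $\sigma$ agrees with $\pi$ on a prefix at least as long as $\rho$ does.
3. *Discounted distance:* $\sum_i2^{-i}|\sigma_i\triangle\pi_i|\le\sum_i2^{-i}|\rho_i\triangle\pi_i|$. This comparison is ω-regular by [1].
4. *Late divergence per input:* for each $a\in I$, the first change to $a$ in $\sigma$ is no earlier than in $\rho$. If there is no change, its time is $\infty$.

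## IV. Tame Similarity Relations

This section introduces tameness and states the main theorem. It then reduces tameness to finitely describable patterns.

### A. Order-Theoretic Formulation

A *box of dimension* $d$ is a language $B_1\cdots B_d$ in which each $B_i$ consists of two distinct finite words of equal length.

**Definition 3 (Tameness).** A preorder on $\Sigma^\omega$ is *tame* if the following hold.

- **(T1)** It has no infinite antichain.
- **(T2)** For some $d$, there are no box $B$ of dimension $d$ and word $\gamma\in\Sigma^\omega$ such that $B\gamma$ is an antichain.

A similarity relation is *tame* if all $\le_\pi$ are tame with a common $d$.

**Theorem 1 (Dichotomy).** *Fix an ω-regular similarity relation $\le$.*

1. *If $\le$ is tame, a DPW for the cause is computable in polynomial time, and cause checking is in P. The number of priorities is bounded in terms of $\le$ alone.*
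2. *If $\le$ is not tame, there are instances with $|\mathcal T|+|\pi|\le n$ on which every NBW for the cause has $2^{\Omega(\sqrt n)}$ states, and cause checking is coNP-hard. Both statements hold for the fixed effect $\Diamond\Box\neg o$.*

*Given an automaton for $\le$, it is decidable whether $\le$ is tame.*

**Corollary 1 (Total Relations).** *For every fixed total ω-regular similarity relation, cause synthesis and checking take polynomial time, and the cause has a DPW with $O(N^9)$ states.*

Both proofs are completed at the end of Section V.

**Example 2.** Relations 2 and 3 of Example 1 are total. The subset relation is not tame, since the words $\emptyset^i\{a\}\emptyset^\omega$ form an antichain for $\pi=\emptyset^\omega$.

Relation 4 has arbitrarily large antichains when $|I|\ge2$, but it is tame. Dickson's lemma gives (T1). For (T2), take a word in a box of dimension $|I|+1$. One of its factors contains no first change. Switching that factor postpones no first change, so it gives a comparable word.

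To remove the parameter $\pi$, we *fold* $\le$ into one ω-regular preorder over $\Sigma=2^I\times2^I$:
$$(\pi,\sigma)\preceq(\pi',\rho)\iff\pi<_{\mathrm{lex}}\pi'\ \text{ or }\ (\pi=\pi'\text{ and }\sigma\le_\pi\rho).$$
Its antichains are exactly the sets $\{\pi\}\times F$ where $F$ is an antichain of $\le_\pi$. Hence $\preceq$ is tame, or total, exactly when $\le$ is. From now on, $\preceq$ denotes an arbitrary ω-regular preorder on $\Sigma^\omega$.

### B. Forbidden Patterns

A *comb* is a tuple $(u,v,w,z)$ of finite words with $v,z$ nonempty. Its *stem* is $u$, and its $i$-th *tooth* is $uv^iwz^\omega$. It is *balanced* if $|v|=|w|=|z|$. Let $\ell\ge|w|$ be a positive common multiple of $|v|$ and $|z|$. The teeth for which $\ell$ divides $i|v|$ form a balanced comb with the same stem and with three words of length $\ell$. We call this step *balancing*.

For nonempty words $t_0,t_1$ of equal length and a finite or infinite bit string $X$, put $t_X=t_{X_0}t_{X_1}\cdots$.

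**Definition 4 (Patterns).**

- A *comb pattern* is a comb whose teeth with distinct indices are incomparable.
- A *cube pattern* consists of $u,t_0,t_1$ and a lasso $\gamma$ such that $ut_X\gamma$ and $ut_Y\gamma$ are incomparable for all distinct finite $X,Y$ of equal length.
- A *tail pattern* consists of $u,t_0,t_1$ such that $ut_X$ and $ut_Y$ are incomparable whenever $X,Y\in\{0,1\}^\omega$ differ at infinitely many positions.

**Theorem 2 (Pattern Characterization).** *An ω-regular preorder is tame if and only if it has none of the three patterns. This condition is decidable.*

Condition (T2) is handled by pumping.

**Lemma 1.** *If there is no cube pattern, then (T2) holds with $d=2^{|M|}$.*

*Proof.* Suppose that $B_1\cdots B_d\gamma$ is an antichain. We may replace $\gamma$ by a lasso with the same $h(\gamma)$. Let $\Pi_i\subseteq M$ be the set of types of pairs from $B_1\cdots B_i$. Then $\Pi_i=\Pi_j$ for some $0\le i<j\le d$. For every $k$, the pairs from
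$$B_1\cdots B_i\,(B_{i+1}\cdots B_j)^k\,B_{j+1}\cdots B_d$$
therefore have types in $\Pi_d$. Since types detect equality, this set followed by $\gamma$ is an antichain. Two distinct words $t_0,t_1\in B_{i+1}\cdots B_j$, with fixed choices in the other factors, give a cube pattern. ∎

### C. Proof via Sign Vectors

For (T1), we express transitivity as addition of vectors. A *homogeneous triple* consists of three combs $(u,v_i,w_i,z_i)$, $i=1,2,3$, such that:

- all nine words $v_i,w_i,z_i$ have the same length;
- for $x,y\in\{v,w,z\}$, the type $h(x_i,y_j)$ depends only on $x$, $y$, and the sign of $i-j$;
- $h(v_1)$ and $h(z_1)$ are idempotent.

For $k\in\mathbb N$ and $f:\mathbb N\to\{1,2,3\}$, put
$$[k,f]=u\,v_{f(0)}\cdots v_{f(k-1)}\,w_{f(k)}\,z_{f(k+1)}z_{f(k+2)}\cdots .$$
Whether $[k,f]\preceq[l,g]$ depends only on $k$, $l$, and the signs of the entries of $f-g$. Let $P_{k,l}\subseteq\mathbb R^{\mathbb N}$ consist of the vectors whose signs make this comparison true. Membership is unaffected by scaling individual entries by positive numbers. Moreover,
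$$P_{k,l}+P_{l,m}\subseteq P_{k,m}.\tag{1}$$
Indeed, given $a\in P_{k,l}$ and $a'\in P_{l,m}$, choose $f(i),g(i),g'(i)$ ordered in the same way as $a_i+a'_i,\ a'_i,\ 0$. Then $[k,f]\preceq[l,g]\preceq[m,g']$, and $f-g'$ has the signs of $a+a'$.

**Lemma 2.** *The following hold for every homogeneous triple.*

1. *Suppose that there is no tail pattern. For all $k$ and $a\in\mathbb R^{\mathbb N}$, some vector in $P_{k,k}$ agrees with $a$ at all coordinates $i\ge k+5$.*
2. *Suppose that there is no cube pattern and $h(uv_1)=h(u)$. There is $\epsilon\in\{1,-1\}$ such that, for every $c$ and all sufficiently large $l$, some vector in $P_{l,l}$ has sign $\epsilon$ in its first $c$ entries.*

*Proof.* 1) The prefix $uv_1^kw_1z_1$ with $t_0=z_1z_2z_1$ and $t_1=z_2z_1z_1$ is not a tail pattern. So $P_{k,k}$ contains a vector consisting of $k+2$ zeros followed by triples $(0,0,0)$, $(1,-1,0)$, and $(-1,1,0)$, infinitely many of them nonzero.

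Since $h(z_1)$ is idempotent, runs of zeros after coordinate $k$ may be given any positive lengths. Delete all zero triples. The resulting vector and its right shifts by one, two, and three positions lie in $P_{k,k}$. At every coordinate $i\ge k+5$, one of these four vectors is positive and another is negative. Scale their entries so that they sum to $a_i$, and apply (1).

2) The prefix $u$ with $t_0=v_1$, $t_1=v_2$, and $\gamma=v_1w_1z_1^\omega$ is not a cube pattern. So there is a nonzero finite sign sequence $p$ with $p0^\omega\in P_{|p|+1,|p|+1}$. Since $h(uv_1)=h(u)$, we may add or delete leading zeros, adjusting the indices accordingly. Assume therefore that $p$ begins with $\epsilon\ne0$. As $h(v_1)$ is idempotent, we get $0^ip0^\omega\in P_{l,l}$ whenever $l>i+|p|$. Scale up the first nonzero entry of each of these vectors and add them for $0\le i<c$. ∎

**Lemma 3.** *If there is neither a comb pattern nor a tail pattern, then (T1) holds.*

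*Proof.* Let $\sigma_1,\sigma_2,\dots$ be an antichain. By compactness, we may assume that it converges letterwise to a word $\sigma_0$. Ramsey's theorem and diagonalization give an infinite $H\subseteq\mathbb N$ and types $s_{ij},e_{ij}$ with the following property. For each $i,j\ge0$ and all sufficiently large $p<q$ in $H$, the pair $(\sigma_i,\sigma_j)$ has type $s_{ij}$ on $[0,p)$ and type $e_{ij}$ on $[p,q)$. Then $e_{ij}$ is idempotent and $s_{ij}e_{ij}=s_{ij}$. After passing to a subsequence, $s_{i0}$ and $e_{i0}$ are independent of $i\ge1$, and $e_{ij}$ depends only on the sign of $i-j$ for $i,j\ge1$.

Let $m=2|M|+1$. Choose $p\in H$ large enough for all indices up to $m$. Next choose $j>m$ with $\sigma_j[0,p)=\sigma_0[0,p)$, and then $q>p$ in $H$ large enough for all indices up to $j$. Put
$$u=\sigma_0[0,p),\quad v=\sigma_0[p,q),\quad w=\sigma_j[p,q),\quad z_i=\sigma_i[p,q).$$
Three indices $1\le i\le m$ have the same $h(z_i,w)$. Rename them $1,2,3$ in increasing order. The combs $(u,v,w,z_i)$ then form a homogeneous triple.

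Write $s=s_{10}=s_{j0}=h(u)h(w,v)$. Since $h(u)h(v)=h(u)$ and $s\,h(z_i,v)=s$, all $k<l$ satisfy
$$h([k,f],[l,g])=s\,h(z_1,w)\prod_{i>l}h(z_{f(i)},z_{g(i)}).\tag{2}$$
On the other hand, $h(\sigma_1,\sigma_j)=s\,h(z_1,w)\,h(z_1,z_2)^\omega$.

By (2), all pairs of an earlier and a later tooth of $(u,v,w,z_1)$ have the same type. This comb is not a pattern, so $0\in P_{0,5}$ or $0\in P_{5,0}$. In the first case, add a vector from $P_{0,0}$ that is negative at all $i\ge5$, using Lemma 2.1 and (1). In the second case, add one that is positive there. Either way, some $[0,f]$ and $[5,g]$ with $f(i)<g(i)$ for all $i\ge5$ are comparable. By (2), they have the type of $(\sigma_1,\sigma_j)$, a contradiction. ∎

*Proof of Theorem 2.* A comb pattern violates (T1). So does a tail pattern, by taking bit strings with pairwise disjoint infinite supports. A cube pattern violates (T2). Lemmas 1 and 3 give the converse.

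For decidability, we may assume that comb patterns are balanced. Whether given words form a pattern depends only on $h(u)$, $h(\gamma)$, and the types of the pairs among $t_0,t_1$ or among $v,w,z$. The finitely many realizable tuples of types, together with witnesses, can be computed from the types of letters. For given witnesses, the cube and tail conditions are inclusions between ω-regular relations. The comb condition concerns only the finitely many types
$$h(u)\,h(v)^i\,h(w,v)\,h(z,v)^j\,h(z,w)\,h(z)^\omega\qquad(i,j\ge0).$$
Each witness can therefore be tested. ∎

## V. Complexity

We first show that each pattern makes causal inference hard. We then give the algorithm for tame relations.

### A. Lower Bounds

A pattern supplies a family of words on which computing a cause amounts to complementing a nondeterministic automaton.

**Theorem 3.** *Let $\le$ be an ω-regular similarity relation that is not tame. For the effect $\Diamond\Box\neg o$, there are instances with $|\mathcal T|+|\pi|=O(k^2)$ whose causes require NBWs with $2^{\Omega(k)}$ states. Cause checking for this effect is coNP-hard.*

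*Proof.* By Theorem 2, the folded preorder has a pattern. According to its kind, let $F$ be the set of teeth, the set $\{ut_X\gamma\mid X\in\{0,1\}^m\}$ for a parameter $m\ge1$, or the set $\{ut_X\mid X\in\{0,1\}^\omega\}$. Incomparable words have the same first component. In the last two cases, $t_0$ and $t_1$ therefore have the same first component. So all words of $F$ share a first component $\pi$. It is a lasso of size $O(m)$ for a cube and of constant size otherwise. We drop this component and work in $\le_\pi$.

As in [9], we read an NBW for a language $L\subseteq F$ as a system, with the output $o$ on its accepting states. We add an unlabeled sink that can be entered from every state on every input. Then $\pi$ with empty outputs is a trace. The traces violating $\Diamond\Box\neg o$ have exactly the inputs $L$, so the cause is $C=\overline{{\uparrow}L}$. Every word of $F$ is incomparable with some other word, so none is below $\pi$. Thus $\pi\in C$, and a cause exists.

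*Comb pattern.* Let $L$ consist of the teeth whose index is not divisible by some $j\in\{1,\dots,k\}$. It has an NBW with $O(k^2)$ states. The $i$-th tooth is in $C$ exactly when $\Lambda=\mathrm{lcm}(1,\dots,k)$ divides $i$. With fewer than $\Lambda$ states, an accepting run on tooth $\Lambda$ could be shortened to one on a tooth with index strictly between $0$ and $\Lambda$. Finally, $\Lambda=2^{\Omega(k)}$ by Chebyshev's bound.

*Cube pattern.* The language $R=\{XY\mid X,Y\in\{0,1\}^k,\ X\ne Y\}$ has an NFW with $O(k^2)$ states. Take $m=2k$ and $L=\{ut_Z\gamma\mid Z\in R\}$. Then $ut_Xt_Y\gamma\in C$ exactly when $X=Y$. Accepting runs on these $2^k$ words must be in distinct states after $ut_X$.

*Tail pattern.* Take $L=\{ut_Z\mid Z\in R^\omega\}$. Every word $u(t_Xt_X)^\omega$ with $X\in\{0,1\}^k$ lies in $C$. Fix an accepting run on each of them in an NBW with $s$ states. The *signature* of a copy of $t_Xt_X$ records its first, middle, and last state, and which halves visit an accepting state.

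Suppose that every signature occurring for some $X$ also occurs for another string. Replacing the second half of every copy accordingly gives an accepting run on a word of $L$, which is impossible. Hence each $X$ has a signature of its own, and $4s^3\ge2^k$.

*Checking.* We use $\overline{{\uparrow}F}$ as the candidate. For comb and tail patterns, it has a fixed DPW. For a cube pattern, it is recognized by a fixed DPW that also reads a marker at position $|u|+m|t_0|$, and hence by a DPW with $O(m)$ states.

For a comb, let $L$ consist of the teeth whose indices are accepted by a given unary NFW. For the other patterns, define $L$ as above, with $R\subseteq\{0,1\}^m$ the set of models of a given DNF formula. The candidate is correct exactly when the NFW is universal or the formula is a tautology, respectively. Both problems are coNP-hard; see [22] for the former. ∎

### B. Upper Bounds

For the rest of this section, $\preceq$ is tame and $d$ is as in (T2). A language need not have minimal elements, so we use descending sequences in their place.

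**Definition 5 (Descent).** A *descent* is a comb $D=(u,v,w,z)$ with $h(uv)=h(u)$ and $uv^{i+1}wz^\omega\preceq uv^iwz^\omega$ for all $i$. We write ${\uparrow}D$ for the upward closure of its teeth.

Balancing a descent gives a descent with the same upward closure.

**Theorem 4.** *Fix a tame ω-regular preorder. From an NBW $A$, one can compute in polynomial time:*

1. *balanced descents $D_1,\dots,D_m$, with words of length $O(|A|^8)$ and teeth in $L(A)$, such that ${\uparrow}L(A)=\bigcup_j{\uparrow}D_j$;*
2. *a DPW for ${\uparrow}L(A)$ whose number of priorities is bounded independently of $A$.*

We begin by showing that only boundedly many descents with a common stem matter.

**Lemma 4.** *There is a constant $b$ such that any list of $b$ descents with the same stem has two entries $D,D'$ with ${\uparrow}D'\subseteq{\uparrow}D$.*

*Proof.* Balance the descents to a common length divisible by all $\iota|v|$ and $\iota|z|$. If $b$ is large enough in terms of $|M|$, Ramsey's theorem gives a homogeneous triple $D_1,D_2,D_3$ among them. As these are descents, $0\in P_{l,k}$ for all $l\ge k$.

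Take $\epsilon$ from Lemma 2.2 and fix $k$. Choose $l\ge k$ and $a\in P_{l,l}$ whose first $k+5$ entries have sign $\epsilon$. By Lemma 2.1, choose $a'\in P_{k,k}$ with $a'_i=\epsilon-a_i$ for $i\ge k+5$. After scaling up the first $k+5$ entries of $a$, every entry of $a+0+a'\in P_{l,k}$ has sign $\epsilon$.

Let $\{i,j\}=\{1,2\}$ with $i-j=\epsilon$. Then tooth $l$ of $D_i$ is below tooth $k$ of $D_j$. Since $k$ was arbitrary, ${\uparrow}D_j\subseteq{\uparrow}D_i$. ∎

The next lemma concerns optimization over finite words. We will apply it to loops, to stems, and to codes of descents.

**Lemma 5.** *Fix a regular language $G\subseteq\Gamma^*$ and a regular preorder $\sqsubseteq$ on $G$ that relates only words of equal length. Suppose that no box of dimension $d'$ contained in $G$ is an antichain. There is a constant $c$ such that every NFW $A$ with $n$ states and $L(A)\subseteq G$ has a set of accepted words, called optimal, with these properties.*

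1. *Every word in $L(A)$ has an optimal word below it.*
2. *The optimal words of length $\ell$ can be listed in time polynomial in $n$ and $\ell$.*
3. *Let $\lambda,K\ge1$. Every optimal word longer than $cn^3\lambda K$ has the form $uv^Ky$, where $|uv^K|\le cn^3\lambda K$ and $v$ is a nonempty $\lambda$-th power. Moreover, $v$ labels a cycle at the state reached after $u$ in some accepting run on this word.*

*Proof.* Write $x\lhd y$ if $x\sqsubseteq y$ and either $y\not\sqsubseteq x$ or $x<_{\mathrm{lex}}y$. This is a regular strict partial order, and distinct $\sqsubseteq$-comparable words are $\lhd$-comparable. Call the $\lhd$-minimal words of $L(A)$ optimal. This gives 1).

Let $g$ be a morphism into a finite monoid $M'$ that recognizes $\lhd$. If $y$ labels a path from $p$ to $q$, its *profile* for these states is
$$\big(p,\ q,\ \{g(y',y)\mid |y'|=|y|,\ y'\text{ labels a path from }p\text{ to }q\}\big).$$
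There are at most $r=n^22^{|M'|}$ profiles. Fix an accepting run on an optimal word $x$, so that every occurrence of a factor has a profile. Call the occurrence *ambiguous* if a different word of the same length has the same profile.

*Claim: $x$ does not have $d'$ disjoint ambiguous factors.*

Otherwise, substituting their alternatives independently gives a box of dimension $d'$ in $L(A)$. It contains words $x'\lhd x''$. Let $x_i,x_i',x_i''$ be the corresponding factors of $x,x',x''$. Since $x_i''$ has the profile of $x_i$, some word $y_i$ between the same states satisfies $g(y_i,x_i)=g(x_i',x_i'')$. Substituting all $y_i$ into $x$ gives $y\in L(A)$ with $g(y,x)=g(x',x'')$. Then $y\lhd x$, a contradiction. This proves the claim.

2) Repeatedly remove the shortest ambiguous prefix from what remains of $x$. By the claim, $x$ consists of at most $d'$ unambiguous factors separated by single letters. An unambiguous factor is determined by its length and profile. Hence there are at most $d'((\ell+1)r|\Gamma|)^{d'}$ optimal words of length $\ell$.

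To list them, let $y$ be a word of length $\ell-i$ accepted from a state $q$. Among the words $x$ of length $i$ leading to $q$, let $O(i,q,y)$ consist of those for which $xy$ is $\lhd$-minimal. This set has polynomial size, by the preceding bound for an NFW with at most $n+\ell$ states. It depends on $y$ only through $g(y,y)$, so we keep one $y$ for each $i$, $q$, and value of $g(y,y)$. These words are found by a backward pass.

The set $O(i+1,q',y)$ is obtained by selecting the minimal candidates from the sets $O(i,q,ay)\,a$, over all transitions $q\xrightarrow{a}q'$. The optimal words are the minimal elements of the union of the sets at $i=\ell$. This takes polynomial time.

3) Put $m=rn(1+\lambda K)$, and divide a prefix of $x$ into $d'$ windows of length $r+m$. Their total length is $O(n^3\lambda K)$. By the claim, one window has no ambiguous factor. Two of its $r+1$ factors of length $m$ have the same profile, so they are the same word. The earlier one therefore begins with $t^{n+n\lambda K}$ for some $t$ with $1\le|t|\le r$. The run has the same state after $t^i$ and $t^j$ for some $0\le i<j\le n$. Let $u$ end after $t^i$, and put $v=t^{(j-i)\lambda}$. ∎

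Now let $A$ be an NBW. By taking a product with $M$, we assume that any state reached on $x$ determines $h(x)$. Let $n$ be the resulting number of states. An *accepting lasso* is a pair $(x,z)$ such that $x$ leads from an initial state to a state $q$ and $z$ labels an *accepting cycle* at $q$, that is, a nonempty cycle through an accepting state. Then $(x,z,z,z)$ is a descent. We first shorten the loop.

**Lemma 6.** *For every accepting lasso $(x,z)$, there is an accepting lasso $(x',z')$ with $x'z'^\omega\preceq xz^\omega$ and $|z'|=O(n^4)$.*

*Proof.* On $G=\{z\ne\varepsilon\mid h(xz)=h(x)\}$, put $z\sqsubseteq z'$ if $|z|=|z'|$ and $xz^\omega\preceq xz'^\omega$. This regular preorder depends only on $h(x)$. By Lemma 4, no $b$ words of equal length form an antichain. Apply Lemma 5 to the $2n$-state NFW for the accepting cycles at $q$, with $\lambda=\iota$ and $K=6n|M|+1$.

We may assume that $z$ is optimal. If $z$ is within the length bound of Lemma 5.3, we are done. Otherwise $z=z_0v^Ky$, where $|v|=O(n^3)$ and $v$ labels a cycle at the state $p$ reached after $u=xz_0$. Write
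$$(v^Kyz_0)^{\iota|v|}=v^{K-1}W,\qquad\sigma=xz^\omega=u(v^{K-1}W)^\omega .$$

Measure lengths in *units* of $|v|$ letters, and put $\hat h(t)=h(t,v^j)$ for a word $t$ of $j$ units. Both $e=\hat h(v)$ and $\alpha=\hat h(v^{K-1}W)$ are $\iota$-th powers and hence idempotent. Since $W$ begins with $v$, we have $\hat h(W)=\alpha=e\alpha$. Call a nonempty word $t$ with $\hat h(t)=\alpha$ a *block*.

At each unit boundary of the accepting cycle $v^{K-1}W$, record the state, the value of $\hat h$ so far, and whether an accepting state has been entered. Cutting between equal records gives a block $w$ of $k\le2n|M|$ units that labels an accepting cycle at $p$.

A *scatter* is a word with a decomposition $uv^{i_0}t_0v^{i_1}t_1\cdots$ into powers of $v$ and infinitely many blocks $t_j$. Suppose that the blocks of two scatters do not overlap and that the first scatter has the earliest block. Then the pair has type
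$$h(u)(\alpha\bar\alpha)^\omega,$$
where $\bar\alpha$ is $\alpha$ with its components exchanged. This is because $\alpha$ and $\bar\alpha$ are idempotent and absorb a preceding $e$. By Lemma 4, two of the scatters $u(v^{ik}wv^{(b-i)k})^\omega$, $1\le i\le b$, are comparable. So for non-overlapping scatters, either the one that starts earlier is always below the other, or the one that starts later is always below the other.

Divide the positions after $u$ into *slots* of $k$ units, numbered from $0$. Since $K-1\ge3k$, each gap $v^{K-1}$ of $\sigma$ contains a full odd slot. Let $\sigma'$ be the scatter with a copy of $w$ in one odd slot of every gap. If earlier scatters are below, then
$$u(wv^k)^\omega\preceq\sigma'\preceq\sigma,$$
because the first word has its blocks in the even slots. If later scatters are below, replace the first block of $\sigma'$ by $v^k$. Then $uv^{2jk}(wv^k)^\omega\preceq\sigma'\preceq\sigma$ for large $j$. In both cases we obtain an accepting lasso with a loop of length $2k|v|=O(n^4)$. ∎

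The word $\sigma'$ need not be accepted by $A$; it is used only for transitivity.

We next shorten the stem. A *descent of $A$* is a balanced descent $(u,v,w,z)$ for which there are states $p,q$ such that $u$ leads from an initial state to $p$, $v$ labels a cycle at $p$, $w$ leads from $p$ to $q$, and $z$ labels an accepting cycle at $q$.

**Lemma 7.** *For every accepting lasso $(x,z)$, there is a descent $D$ of $A$ with words of length $O(n^8)$ such that $xz^\omega\in{\uparrow}D$.*

*Proof.* By Lemma 6, assume that $|z|=O(n^4)$. Put $x\sqsubseteq x'$ if $|x|=|x'|$ and $xz^\omega\preceq x'z^\omega$. This regular preorder depends only on $h(z^\omega)$, and (T2) bounds its box antichains. Apply Lemma 5 to the words leading to the state at which $z$ cycles, with $\lambda=\iota|z|$ and $K=n|M|^2+1$.

We may assume that $x$ is optimal. If $|x|\le cn^3\lambda K=O(n^8)$, take $D=(x,z,z,z)$. Otherwise $x=uv^Ky$, where $|uv^K|=O(n^8)$ and $v$ cycles at the state $p$ after $u$. Again measure lengths in units of $|v|$. Moving a prefix of $z^\omega$ into the stem, write
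$$xz^\omega=uv^{K-1}W\tilde z^\omega .$$
Here $W$ begins with $v$ and has a whole number of units, and $\tilde z$ is a power of a rotation of $z$ with $|\tilde z|=|v|$. The word $v^{K-1}W$ leads from $p$ to a state $q$ at which $\tilde z$ labels an accepting cycle. Both $v$ and $\tilde z$ are $\iota$-th powers, so $h(v)$ and $h(\tilde z,v)$ are idempotent.

For $t$ of $j$ units, put $\hat h(t)=(h(t,v^j),h(\tilde z^j,t))$. Let $(\alpha,\beta)=\hat h(W)=\hat h(v^{K-1}W)$. Then $h(v)\alpha=\alpha$ and $h(\tilde z,v)\beta=\beta$. Cutting as in Lemma 6, while keeping the first unit, gives a word $w$ from $p$ to $q$ with $\hat h(w)=(\alpha,\beta)$ and with $k$ units, where $1\le k\le K-1$.

Let $t,t'\in\{w,W\}$. Whenever $|v^{j}|\ge|v^it|$, we have
$$h(uv^it\tilde z^\omega,\ uv^jt'\tilde z^\omega)=h(u)\,\alpha\beta\,h(\tilde z)^\omega.\tag{3}$$
This covers every pair of an earlier and a later tooth of $(u,v^k,w,\tilde z^k)$. By (T1), pairs of type (3) are comparable.

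If the first word of such a pair is below the second, then $uw\tilde z^\omega\preceq xz^\omega$, and we take $D=(uw,\tilde z,\tilde z,\tilde z)$. Otherwise the second is below the first. Then $D=(u,v^k,w,\tilde z^k)$ is a descent of $A$, and its sufficiently late teeth are below $xz^\omega$. ∎

The last ingredient bounds the information that a deterministic automaton must keep about many stems at once. It is proved in the appendix.

**Lemma 8.** *For all $\gamma,\delta\in\Sigma^\omega$, there is a constant $c$ with the following property. For every $\ell$ and $X\subseteq\Sigma^\ell$, at most $(|X|+1)^c$ sets have the form $\{x\in X\mid x\gamma\preceq y\delta\}$ with $y\in\Sigma^\ell$.*

*Proof of Theorem 4.* 1) Encode a balanced descent by $u$ followed by the word over $\Sigma^3$ with tracks $v,w,z$. Let $G$ be the set of codes. Put $D\sqsubseteq D'$ if $|u|=|u'|$, $|v|=|v'|$, and ${\uparrow}D'\subseteq{\uparrow}D$. Both $G$ and $\sqsubseteq$ are regular, since comparisons between teeth depend only on the types of the stems and of the pairs of tracks.

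No box $B_1\cdots B_{d+b}\subseteq G$ is an antichain. To see this, distinguish two cases.

- Suppose that $B_1,\dots,B_d\subseteq\Sigma^*$. Fix the other factors. The resulting descents share $v,w,z$, and their stems form a box of dimension $d$. Choose infinitely many $i$ with the same $h(v^iwz^\omega)$. By (T2), two distinct stems satisfy $uv^iwz^\omega\preceq u'v^iwz^\omega$ for one of these $i$, and hence for all of them. Their descents are comparable.
- Otherwise, fix the first $d$ factors so that a letter of $\Sigma^3$ occurs. The remaining $2^b$ descents have the same stem, and Lemma 4 applies.

The codes of the descents of $A$ are recognized by an NFW of polynomial size. Using Lemma 5.2, list its optimal words $D_1,\dots,D_m$ of all lengths up to the bound from Lemma 7. The language $\bigcup_j{\uparrow}D_j$ is ω-regular. By Lemmas 7 and 5.1, it contains every lasso in $L(A)$, and therefore all of $L(A)$. As all teeth lie in $L(A)$, it equals ${\uparrow}L(A)$.

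2) If $v=av'$ for a letter $a$, then $(ua,v'a,v'w,z)$ is a descent with the same upward closure as $(u,v,w,z)$. Repeating this step and balancing, we may assume that all stems $u_j$ have a common length $\ell$. All words still have polynomial length.

After reading a prefix $y$ with $|y|\le\ell$, the automaton stores $|y|$ and
$$S(y)=\{(j,\tau)\mid\tau\in M_\omega\text{ and pairs of type }h(u_j[0,|y|),y)\,\tau\text{ satisfy }\preceq\}.$$
This set is updated deterministically, since $(j,\tau)\in S(ya)$ exactly when $(j,h(a_j,a)\tau)\in S(y)$, where $a_j$ is the next letter of $u_j$. Apply Lemma 8 to one pair $(\gamma,\delta)$ of each type $\tau$. It shows that only polynomially many values of $S(y)$ occur. We compute them by a forward search.

For $|y|=\ell$, the set $S(y)$ determines the residual $\{\delta\mid y\delta\in{\uparrow}L(A)\}$. Take one representative $y$ for each value, and group the descents by $(h(u_j),h(u_j,y))$. Within a group, replace all stems by one of them. The combs remain descents, and the sets $R_j=\{\delta\mid y\delta\in{\uparrow}D_j\}$ do not change.

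By Lemma 4, we can now discard redundant descents until each group has fewer than $b$ members. Inclusion between the closures of two descents is tested in polynomial time by balancing them to a common length and computing types. The residual is thus a union of at most $b|M|^2$ sets $R_j$.

Membership of $\delta$ in $R_j$ is expressed by an MSO formula in $\delta$ and the parameters
$$v_j^\omega,\qquad w_j^\omega,\qquad z_j^\omega,\qquad(10^{|v_j|-1})^\omega .$$
The formula chooses a marked position, assembles the corresponding tooth without its stem, and compares it with $\delta$. It depends only on $h(u_j,y)$. Hence the residual is recognized by one of finitely many fixed DPWs, reading $\delta$ and boundedly many periodic parameters. We supply these parameters by counters modulo the lengths $|v_j|$. This takes polynomially many states and adds no priorities. ∎

*Proof of Theorem 1 and Corollary 1.* Decidability follows from Theorem 2 by folding, and part 2) is Theorem 3. For part 1), the language
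$$L=\{(\pi|_I,\sigma|_I)\mid\sigma\in\mathit{traces}(\mathcal T)\setminus E\}$$
has an NBW with $N$ states. In the folded preorder, $\rho\in C$ exactly when $(\pi|_I,\rho)\notin{\uparrow}L$. Apply Theorem 4, supply $\pi|_I$ by a product with its lasso, and complement by shifting the priorities. Cause checking then reduces to equivalence of DPWs, which is in P.

If the relation is total, upward closed sets are nested. So at most one descent from Theorem 4.1 is needed. For a single balanced descent, the construction above has $O(|u|+|v|)=O(N^8)$ states. The product with $\pi$ gives $O(N^9)$. ∎

Descents also yield a closure result in the spirit of [9]. Recall that persistence properties are the countable unions of closed sets, and recurrence properties are their complements.

**Corollary 2.** *Let $\le$ be a tame ω-regular similarity relation that is a persistence property as a set of triples. Then the cause of any ω-regular effect on a lasso of a finite system is a recurrence property.*

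*Proof.* By Theorem 4.1, the complement of the cause is a union of countably many sets $\{\rho\mid\sigma\le_\pi\rho\}$. Each of them is a countable union of closed sets. ∎

## VI. Related Work

*Methodology.* Combs are a standard tool for infinite cliques in automatic relations; see [3]. Kuske [16] studies Ramsey's theorem for ω-automatic graphs and orders. Bergsträßer and Ganardi [2], building on work of Löding and Spinrath, use patterns to decide whether an ω-regular equivalence has infinitely many classes. This is the symmetric case of (T1). The idea of shuffling homogeneous factors and then using transitivity appears in Kaiser, Rubin, and Bárány [14]. Our sign vectors also recall the axiomatic treatment of lexicographic preferences [13].

In an order without infinite antichains, closed sets are classically finite unions of directed ones; see [5]. Theorem 4.1 gives such a decomposition in polynomial time. Our codes follow the finite encoding of lassos in [8], and the step from few factors to periodicity goes back to Morse and Hedlund [18]. The size of automata for closures has been studied for particular orders, notably the subword order [15]. Games with general ω-automatic preferences are treated in [6], [7], where the relations are part of the input.

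*Causality.* Temporal causality was introduced by Coenen et al. [10]. Beutner et al. [4] check and enumerate causes, and Finkbeiner et al. [12] give the general synthesis algorithm and the characterization in Definition 2. The closest work is [9]. Its lower bounds for the subset relation, which let the set of inputs grow, are numerically stronger than Theorem 3. Ours apply to every fixed ω-regular relation that is not tame. Parreaux, Piribauer, and Baier [19] check a different kind of cause in polynomial time, for reachability and safety effects and specific distances. We are not aware of an earlier classification of similarity relations by the cost of causal inference, or of a polynomial bound for all total ω-regular relations.

## VII. Summary & Conclusion

We have classified the fixed ω-regular similarity relations on inputs, for finite systems, lasso computations, and effects with a given NBW for their complement.

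1. For tame relations, including all total ones, causes can be checked and synthesized as deterministic automata in polynomial time.
2. For all other relations, some causes require $2^{\Omega(\sqrt n)}$ states, and checking is coNP-hard.
3. Tameness is characterized by three forbidden patterns and is decidable.

A user can therefore test a proposed notion of similarity once and learn whether it admits explanations of polynomial size on all instances. We have not optimized the degrees or the constants, which may be large. The best exponent for total relations and a finer classification of the relations that are not tame remain open.

## Appendix

### A. Detailed Proof of Lemma 8

We use two classical results.

- *Sauer–Shelah lemma* [21]. A family of subsets of an $m$-element set that shatters no set of size $c+1$ has at most $(m+1)^c$ members.
- *Induced bipartite Ramsey theorem* [11, Section 9.3]. For every finite bipartite graph $G$ and number of colors, there is a finite bipartite graph $G'$ such that every edge coloring of $G'$ has a monochromatic induced copy of $G$ that respects the two sides.

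Call words $x,y$ of equal length *adjacent* if $x\gamma\preceq y\delta$. This holds exactly when $h(x,y)$ lies in a certain set $F\subseteq M$. A *configuration* is a pair $(X,Y)$ of subsets of some $\Sigma^\ell$, viewed as a bipartite graph, that has both an adjacent and a nonadjacent pair. We say that $X$ *shatters* $Y$ if every subset of $Y$ is the neighborhood in $Y$ of some $x\in X$, and symmetrically.

A configuration is *$k$-rich* if it contains an induced, side-respecting copy of every bipartite graph with $k$ vertices on each side. A sufficiently large shattered set on either side makes a configuration $k$-rich. Conversely, sufficiently rich configurations have large shattered sets on both sides. By the Sauer–Shelah lemma, it suffices to derive a contradiction from the existence of arbitrarily rich configurations.

A set of *cuts* is a subset of $\{0,\dots,\ell\}$ containing $0$ and $\ell$. It divides $[0,\ell)$ into *pieces*. A configuration is *uniform* for these cuts if, on each piece, the type of $(x,y)$ depends only on whether $x$ and $y$ are adjacent. Color each pair by its types on the pieces. Applying the Ramsey theorem to edges and to nonedges gives the following.

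**(R)** For a bounded number of cuts, every sufficiently rich configuration has a uniform $k$-rich subconfiguration.

For a cut $r$ of a uniform configuration, multiply the type of an adjacent pair on $[0,r)$ by the type of a nonadjacent pair on $[r,\ell)$. Put $\chi(r)=1$ if the product lies in $F$, and $\chi(r)=0$ otherwise. Then $\chi(0)=0$ and $\chi(\ell)=1$. An interval $[p,q)$ with $p<q$ is *decisive* if the configuration is uniform for $\{0,p,q,\ell\}$, with $\chi(p)=0$ and $\chi(q)=1$. Uniformity and decisiveness pass to subconfigurations.

A set $Y$ *has rank* $\nu$ if there are disjoint intervals $J_1,\dots,J_\nu$ and sets $X_1,\dots,X_\nu$ such that $X_i$ shatters $Y$ and $J_i$ is decisive for $(X_i,Y)$. Rank on the other side is defined symmetrically. Recall that $d$ is the constant from (T2).

*Claim 1: On either side, sets of rank $d$ have bounded size.*

Let $Y$ be a sufficiently large set of rank $d$, and take all endpoints of its intervals as cuts. Apply (R) to $(X_1,Y),\dots,(X_d,Y)$ in turn, each time shrinking $Y$ to a set shattered within the uniform subconfiguration. We may then assume that all $(X_i,Y)$ are uniform and that $|Y|\ge3d+1$.

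Assign two words of $Y$ to each $J_i$ and one word to each remaining piece, using no word twice. Let $B$ consist of the words that copy an assigned word on every piece. Suppose that $y,y'\in B$ arise from different choices on $J_i=[p,q)$. Choose $x\in X_i$ adjacent to exactly the following words of $Y$: those assigned to pieces left of $J_i$, and the one that $y$ copies on $J_i$.

By uniformity, $\chi(q)=1$ gives $x\gamma\preceq y\delta$, and $\chi(p)=0$ gives $x\gamma\not\preceq y'\delta$. Hence $y\delta\not\preceq y'\delta$. So $B$ is a box of dimension $d$ and $B\delta$ is an antichain, contradicting (T2). On the other side, the same argument gives $x\gamma\preceq y\delta$ and $x'\gamma\not\preceq y\delta$, and hence $x'\gamma\not\preceq x\gamma$. This proves Claim 1.

*Claim 2: For all $j$ and $k$, every sufficiently rich configuration with a decisive interval $J$ has $j$ subconfigurations that are $k$-rich and have pairwise disjoint decisive intervals inside $J$.*

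By iteration, it suffices to treat $j=2$ and $k\ge2$. Let $J=[p,q)$. Choose the least $r>p$ such that $[p,r)$ is decisive for some $k$-rich subconfiguration. Then $r\le q$.

Apply (R) to the original configuration with the cuts $0,p,r-1,r,q,\ell$, adding the pair of letters at position $r-1$ to the coloring. In the resulting $k$-rich subconfiguration, this pair of letters depends only on adjacency. On each side, some word has both a neighbor and a nonneighbor, so the pair of letters is constant. Thus $\chi(r)=\chi(r-1)$. This value is $0$, either because $r-1=p$ or by the minimality of $r$. Therefore $r<q$, and $[r,q)$ is decisive for this subconfiguration. This proves Claim 2.

By (R), there are arbitrarily large sets $Y$ of rank $1$. By Claim 1, there is a greatest $\nu<d$ for which sets $Y$ of rank $\nu$ can be arbitrarily large. Fix $k$ such that no set $Y$ of size $k$ has rank $\nu+1$.

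Take a sufficiently large $Y$ of rank $\nu$. Let $J$ be one of its intervals, decisive for $(X,Y)$ with $X$ shattering $Y$. Claim 2 gives large sets $Y_1,\dots,Y_d\subseteq Y$ and disjoint intervals $J_1,\dots,J_d\subseteq J$, where $J_i$ is decisive for some $(X_i,Y_i)$ with $X_i$ shattering $Y_i$. Shrink the $Y_i$ so that they are disjoint.

Since $X$ shatters $Y$, we can prescribe neighborhoods in the different $Y_i$ independently. So there is a large $X'\subseteq X$ that is shattered by every $Y_i$. Apply (R) $d$ times, shrinking $X'$ and the $Y_i$ while keeping this property. We may then assume that every $(X',Y_i)$ is uniform for the endpoints of $J,J_1,\dots,J_d$.

The interval $J$ is decisive for $(X',Y_i)$, so $\chi$ changes from $0$ to $1$ across some piece $J'\subseteq J$. This piece is decisive. As $X'$ is large and shattered by $Y_i$, it shatters some $k$-element subset of $Y_i$. If $J'\ne J_i$, this subset has rank $\nu+1$, witnessed by $J'$, $J_i$, and the other $\nu-1$ intervals of $Y$. That contradicts the choice of $k$.

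Hence $J_i$ is decisive for $(X',Y_i)$ for every $i$, and $X'$ has rank $d$. Since $X'$ can be made arbitrarily large, this contradicts Claim 1. ∎
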